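\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\nd}{\operatorname{nd}}
\newcommand{\OD}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE Learning the Causal Ordering of Dense Nonlinear\\[2mm]
QVF DAG Models from Fewer Samples than Nodes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

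\begin{abstract}
Existing guarantees for learning a $p$-node DAG model with signal-dependent noise from $n<p$ samples require a sparse graph. We show that the causal ordering can be learned without sparsity. We consider quadratic variance function (QVF) DAG models in which a node may have any number of parents acting through an unknown monotone link, and a bounded number of parents acting in an arbitrary Lipschitz way. We assume dimension-free bounds on scale and an overdispersion gap $\gamma$ between consecutive topological layers. A polynomial-time algorithm then recovers all layers and all strong edges from $O(p^{1-c}\log p)$ samples, where $c>0$ does not depend on $p$, the degrees or the depth. The algorithm estimates the risk that a nonlinear gradient method would reach on the population, without learning any regression function. For nearly linear links we determine the minimax sample size: for every integer $k\ge2$ it is $p^{1-1/k}$, up to a logarithmic factor, on an explicit range of gaps. In particular, $c$ cannot be chosen independently of $\gamma$. The results apply to fully connected Poisson and Binomial generalized linear DAG models.
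\end{abstract}

\section{Introduction}

A directed acyclic graphical (DAG) model describes how each variable in a system responds to its direct causes. Observational data do not determine the directions of the edges in general. Park and Raskutti~\cite{PR15,PR18} showed that they do when the conditional variance of every node is a known quadratic function of its conditional mean, as for Poisson, Binomial, Negative Binomial and Gamma nodes. In such a QVF DAG model, a node looks overdispersed until all of its parents have been conditioned on.

A central aim of that work was to learn these models when the number of nodes $p$ exceeds the sample size $n$. Its ordering guarantee needs $n\gtrsim\log^{5+d}p$, where $d$ is the degree of the moralized graph, and its authors point out that this is prohibitive when $d$ is proportional to $p$. Such degrees arise whenever variables respond to many weak causes. Three obstacles then appear: (1) there is no sparse moralized graph to narrow the search; (2) with $n=o(p)$, the parent sets and the conditional means cannot be learned; (3) the links are nonlinear, and the joint law of the candidate parents is unknown and non-Gaussian. We show that the causal ordering can nevertheless be recovered exactly from $O(p^{1-c}\log p)$ samples in polynomial time (Theorem~\ref{ThmMain}). We also show that each of $p^{1/2},p^{2/3},p^{3/4},\dots$ is, up to a logarithm, the minimax sample size for a class of these models (Corollary~\ref{CorRate}).

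Our algorithm rests on two ideas: a \emph{noise floor} and \emph{tree statistics}. The QVF property determines the average noise variance of a node from its marginal law. To decide whether a set contains all parents of a node, it is therefore enough to know whether some predictor based on that set reaches this floor. The predictor itself is never needed. We consider the predictors that a fixed number of gradient steps would produce from infinite data. Once the link is replaced by a polynomial, their risks are sums of moments indexed by trees, and a tree with $k$ vertices can be estimated from $O(p^{1-1/k})$ samples.

Later work has relaxed the sparsity condition of~\cite{PR18}. Park and Park~\cite{PP19} learn Poisson DAG models from order $d^2\log^9p$ samples, with $d$ now the in-degree. Zhou et al.~\cite{Zhou} organize QVF DAG models by topological layers, as Gao et al.~\cite{GDA} do for equal variances, and we follow them in this. Rajendran et al.~\cite{RKGA} place these methods in a common greedy framework. The sharp bounds for Gaussian equal-variance graphs~\cite{GTA,DKY} grow at least linearly in the in-degree. Deng et al.~\cite{DLA} allow dense generalized linear DAG models, with $n\gtrsim p^4$ up to logarithms. We know of no earlier ordering guarantee for nonlinear DAG models with $n=o(p)$ and in-degree proportional to $p$.

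The closest techniques come from regression. Dicker~\cite{Dicker} and Verzelen and Gassiat~\cite{VG} estimate the residual variance of a dense linear model from $O(\sqrt p)$ samples when the design covariance is known. Kong and Valiant~\cite{KV} handle an unknown covariance using U-statistics indexed by paths. They obtain the exponent $1-\Theta(1/\log(1/\varepsilon))$ at accuracy $\varepsilon$ for well-conditioned designs, together with a lower bound. Their results for unknown covariance cover linear models whose design is a linear image of independent variables, and binary responses with Gaussian design. Neither fits a nonlinear DAG model. Our Theorem~\ref{ThmLinear} is an adaptation of their path method. What is new is the passage from paths to trees, which handles unknown nonlinear links under arbitrary sub-exponential designs, and a lower bound for ordering that holds although the variance function of every node is known.

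Section~\ref{SecModel} defines the models. Section~\ref{SecAlg} presents the algorithm, its guarantees and the lower bound. Section~\ref{SecEx} verifies the assumptions for Poisson and Binomial DAG models. Longer proofs are in the Appendix.

\section{Dense QVF DAG Models and Identifiability}\label{SecModel}

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$, with parent sets $\pa(j)$ and non-descendant sets $\nd(j)$. Let the law of $X=(X_1,\dots,X_p)$ factorize according to $G$. Write
\[
\mu_j=\E(X_j\mid X_{\pa(j)}),\qquad \sigma_j^2=\E(X_j-\mu_j)^2,\qquad Z=X-\E X,\qquad \Sigma=\cov(X).
\]
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

The \emph{topological layers} are defined as follows. Set $S_0=\emptyset$, let $L_{t+1}$ consist of the nodes outside $S_t$ whose parents all lie in $S_t$, and set $S_{t+1}=S_t\cup L_{t+1}$. Listing $L_1,L_2,\dots$ in turn gives a causal ordering. Note that $S_t\subset\nd(j)$ for all $j\notin S_t$.

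\subsection{Dense QVF DAG models}

We assume that
\begin{equation}\label{EqQVF}
\var(X_j\mid X_{\pa(j)})=v_j(\mu_j),\qquad v_j(\mu)=\alpha_j+\beta_{j0}\mu+\beta_{j1}\mu^2,
\end{equation}
with known coefficients. The models of~\cite{PR18} have $\alpha_j=0$. Allowing a constant term, as Morris~\cite{Morris} does, adds Gaussian nodes of known variance and permits known affine changes of units. The conditional laws need not belong to an exponential family. Fix $K\ge2$ and an integer $s\ge0$.

\begin{assumption}[Scale assumption]\label{AScale}
For all $j$, the numbers $|\E X_j|,|\alpha_j|,|\beta_{j0}|,|\beta_{j1}|$ are at most $K$, and $1+\beta_{j1}\ge1/K$. For every unit vector $u$, $\E\exp(|\ip uZ|/K)\le2$.
\end{assumption}

\begin{assumption}[Link assumption]\label{ALink}
For all $j$,
\[
\mu_j=g_j(\ip{\theta_j}{Z},X_{A_j}),\qquad \operatorname{supp}(\theta_j)\cup A_j\subset\pa(j),\quad \|\theta_j\|\le K,\quad |A_j|\le s,
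\]
where $g_j(t,x)$ is nondecreasing and $1$-Lipschitz in $t$, and $K$-Lipschitz in $x$ for the $\ell_1$ norm. None of $g_j,\theta_j,A_j$ is known.
\end{assumption}

Generalized linear DAG models correspond to $s=0$. Nonparametric models of in-degree $s$ correspond to $\theta_j=0$. The assumptions do not limit the number of parents, and $\|\theta_j\|_1$ may be of order $\sqrt p$. As in~\cite{PR18}, the condition on $\beta_{j1}$ excludes Bernoulli nodes.

\subsection{Identifiability of the layers}

For $S\subset\nd(j)$, the \emph{overdispersion} of $j$ given $S$ is
\[
\OD(j,S)=\E\var(\mu_j\mid X_S).
\]
It decreases as $S$ grows, and it vanishes if $\pa(j)\subset S$. The following is an averaged form of the overdispersion identity of~\cite{PR18}.

\begin{proposition}\label{PropFloor}
We have $\sigma_j^2=\E v_j(X_j)/(1+\beta_{j1})$. For $S\subset\nd(j)$ and square-integrable $f(X_S)$,
\[
\E(X_j-f(X_S))^2-\sigma_j^2=\E(\mu_j-f(X_S))^2\ge\OD(j,S).
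\]
\end{proposition}

\begin{proof}
Since $\E X_j^2=\E\mu_j^2+\sigma_j^2$, we get $\E v_j(X_j)=\E v_j(\mu_j)+\beta_{j1}\sigma_j^2=(1+\beta_{j1})\sigma_j^2$. By the Markov property, $X_j-\mu_j$ is orthogonal to all square-integrable functions of $X_{\nd(j)}$. This gives the equality in the display, whose middle term is minimized by $f=\E(\mu_j\mid X_S)$.
\end{proof}

Hence the layers are identifiable under the next assumption, in which $\gamma\in(0,1]$.

\begin{assumption}[Gap assumption]\label{AGap}
$\OD(j,S_t)\ge\gamma$ for all $t\ge0$ and $j\in L_{t+2}$.
\end{assumption}

By monotonicity, $\OD(j,S_t)\ge\gamma$ for every $j\notin S_{t+1}$. The finite-sample theory of~\cite{PR18} requires a gap whenever a single parent is omitted. Assumption~\ref{AGap} asks only that the parents in the preceding layer matter collectively, so every individual edge may be weak.

\section{Tree OverDispersion Scoring Algorithm}\label{SecAlg}

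We first define a population score. A \emph{dictionary} of degree $D$ is a finite set $\mathcal Q$ of functions
\[
q(t,x)=\sum_{r=0}^Dc_r(x)t^r,\qquad t\in\R,\ x\in\R^s,
\]
with bounded coefficients $c_r$. Vectors with fewer than $s$ entries are padded with zeros. Given $j\notin S$, a set $A\subset S$ with $|A|\le s$, and $q\in\mathcal Q$, define deterministic vectors in $\R^S$ by
\begin{equation}\label{EqIter}
w_0=0,\qquad w_{t+1}=w_t+\eta\,\E\big[\{X_j-q(\ip{w_t}{Z_S},X_A)\}Z_S\big],\qquad \eta=\frac1{4K^2}.
\end{equation}
This is the GLM-tron iteration~\cite{KKKS}, run on the population with a polynomial link. With $T=\lceil256K^4/\gamma\rceil$, the score is
\begin{equation}\label{EqScore}
\Sc(j,S)=\min_{A,\ q\in\mathcal Q,\ t\le T}\Big(\E\{X_j-q(\ip{w_t}{Z_S},X_A)\}^2-\frac{\E v_j(X_j)}{1+\beta_{j1}}\Big).
\end{equation}

Substituting empirical averages in~\eqref{EqIter} fails when $n=o(p)$, because the first step already has an error of norm about $\sqrt{p/n}$. Instead we use an independent estimate of $w_t$ for each of its occurrences. Independent copies were used to remove the bias of nonlinear gradients in~\cite{CSS}; here the device is applied recursively.

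Fix $(j,S)$. A \emph{weight} is a known function with $|\varphi(x)|\le C(1+x_j^2)$. We define \emph{tree vectors} and \emph{tree scalars}, each with an \emph{order}, by three rules.
\begin{enumerate}
\item[(a)] If $y_1,\dots,y_d$ are tree vectors of orders $a_1,\dots,a_d$, with $d\ge0$, and $\varphi$ is a weight, then
\[
\E\Big[\varphi(X)\prod_{l=1}^d\ip{y_l}{Z_S}\;Z_S\Big]\qquad\text{and}\qquad\E\Big[\varphi(X)\prod_{l=1}^d\ip{y_l}{Z_S}\Big]
\]
are a tree vector and a tree scalar of order $1+a_1+\dots+a_d$.
\item[(b)] $\ip{y_1}{y_2}$ is a tree scalar of order $a_1+a_2$.
\item[(c)] Linear combinations with known coefficients are allowed, and have the largest order of their terms. The zero vector has order $0$.
\end{enumerate}
The \emph{tree estimator} with block size $m$ follows the same rules, using new samples for every occurrence of every sub-expression. For (b) and (c) it substitutes the estimates. For (a) it takes $\widehat y_1,\dots,\widehat y_d$ and new samples $X^{(i,l)}$, $1\le i\le m$, $0\le l\le d+1$, and sets
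\[
Z^{(i,l)}=X_S^{(i,0)}-X_S^{(i,l)},\qquad H_i=\varphi(X^{(i,0)})\prod_{l=1}^d\ip{\widehat y_l}{Z^{(i,l)}}.
\]
It returns $m^{-1}\sum_iH_iZ^{(i,d+1)}$ for the vector and $m^{-1}\sum_iH_i$ for the scalar.

Expanding $q$ shows that every term of the minimum in~\eqref{EqScore} is a tree scalar. The algorithm takes $K,s,\gamma$ and the functions $v_j$ as input, and has three steps.

\begin{description}
\item[Step 1) Scores.] Split the sample into groups. When a score is requested, estimate each term of~\eqref{EqScore} by the median over groups of its tree estimator. Let $\widehat\Sc(j,S)$ be the smallest of these medians.
\item[Step 2) Ordering.] Starting from $\widehat S_0=\emptyset$, set $\widehat L_{t+1}=\{j\notin\widehat S_t:\widehat\Sc(j,\widehat S_t)\le\gamma/2\}$ and $\widehat S_{t+1}=\widehat S_t\cup\widehat L_{t+1}$. Stop at the first empty layer.
\item[Step 3) Edges.] For $j\in\widehat L_{t+1}$ and $i\in\widehat S_t$, put $(i,j)$ in $\widehat E$ if $\widehat\Sc(j,\widehat S_t\setminus\{i\})>\gamma/2$.
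\end{description}

\subsection{Computational Complexity}

Steps 2) and 3) request at most $2p^2$ scores, each a minimum of $O(p^s)$ terms. A tree estimator performs a bounded number of vector operations per sample. The total is $O(np^{s+3})$ arithmetic operations, with a constant depending on $K,s,\gamma$. For generalized linear models this is $O(np^3)$ for every graph.

\subsection{Statistical Guarantees}

Throughout, the data are $n$ independent copies of $X$, and $\delta\in(0,1/2)$ is a failure probability.

\subsubsection{Step 1): Estimating the Overdispersion Scores}

The first result says that the population score detects missing parents.

\begin{lemma}\label{LemScore}
There is a dictionary, depending only on $K,s,\gamma$ and of degree $2\le D\le\exp(C(K)/\gamma)$, with the following property. Under Assumptions~\ref{AScale} and~\ref{ALink}, for all $j$ and $S\subset\nd(j)$:
\begin{enumerate}
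\item[(a)] $\Sc(j,S)\ge\OD(j,S)$;
\item[(b)] $\Sc(j,S)\le\gamma/8$ if $\pa(j)\subset S$.
\end{enumerate}
\end{lemma}

The second says that every tree scalar can be estimated from a sublinear sample.

\begin{proposition}\label{PropTree}
Under Assumption~\ref{AScale}, let $F$ be a tree scalar of order at most $k$, and let $1\le m\le p$. Its tree estimator uses at most $Cm$ samples and satisfies
\[
\E(\widehat F-F)^2\le C\,\frac{p^{k-1}}{m^k}.
\]
Here $C$ depends only on $K$, the size of the expression for $F$, and the bounds on its weights and coefficients.
\end{proposition}

The proofs are in Appendices~\ref{AppScore} and~\ref{AppTree}. The exponent has a simple explanation. Each vertex of the tree is an average, which contributes $1/m$ to the variance. Each edge is an inner product, which contributes $p$. A tree has one more vertex than it has edges.

\subsubsection{Steps 2) and 3): Recovering the Causal Ordering and the Strong Edges}

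Call an edge $(i,j)$ with $j\in L_{t+1}$ \emph{strong} if $\OD(j,S_t\setminus\{i\})\ge\gamma$, and let $E_\gamma$ be the set of strong edges. Our main result is the following.

\begin{theorem}[Learning dense QVF DAG models]\label{ThmMain}
There are an integer $k\le\exp(C(K)/\gamma^2)$ and a constant $C=C(K,s,\gamma)$ with the following property. Consider a QVF DAG model on any graph, satisfying Assumptions~\ref{AScale}, \ref{ALink} and~\ref{AGap}. If
\[
n\ge C\,p^{1-1/k}\log(p/\delta),
\]
then with probability at least $1-\delta$ the algorithm returns $\widehat L_t=L_t$ for all $t$, and $E_\gamma\subset\widehat E\subset E$.
\end{theorem}

The proof is in Appendix~\ref{AppMain}. No incoherence, faithfulness or minimum eigenvalue condition is used. If all edges are strong, the whole DAG is recovered.

Weak edges cannot be recovered from $o(p)$ samples by any method. Take $p-1$ independent standard Gaussian roots, and a Gaussian sink with unit noise variance that puts weight $p^{-1/2}$ on each of an unknown set of at least $p/4$ roots. These models satisfy our assumptions with $K=4$ and $\gamma=1/4$. There are $2^{\Omega(p)}$ of them, with pairwise Kullback--Leibler divergences at most $1/2$. By Fano's inequality, recovering $E$ takes $\Omega(p)$ samples.

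The general bound on $k$ and the constant $C$ are very large, so Theorem~\ref{ThmMain} should be read as a statement about the dependence on $p$. For sparse graphs the polylogarithmic bounds of~\cite{PR18,PP19} remain better. We next give classes where $k$ is small and optimal.

\subsubsection{The Optimal Sample Size}

For $\kappa\in(0,1/2]$, let $\mathcal M_p(\kappa,\gamma)$ be the class of $p$-node QVF DAG models such that Assumptions~\ref{AScale} and~\ref{AGap} hold, $\|\Sigma-I\|\le\kappa$, and each $\mu_j$ is within squared $L^2$ distance $\gamma/8$ of an affine function of $X_{\pa(j)}$. On this class we replace~\eqref{EqScore} by
\begin{equation}\label{EqPath}
\Sc_k(j,S)=\var(X_j)-\frac{\E v_j(X_j)}{1+\beta_{j1}}-\sum_{l=0}^{k-2}\ip{b}{(I-\Sigma_{SS})^lb},\qquad b=\E[X_jZ_S].
\end{equation}

\begin{theorem}[Nearly linear links]\label{ThmLinear}
Let $k\ge2$ and $\gamma\ge8\kappa^{k+1}$. With the score~\eqref{EqPath}, the conclusion of Theorem~\ref{ThmMain} holds on $\mathcal M_p(\kappa,\gamma)$ whenever $n\ge C(K,k,\gamma)\,p^{1-1/k}\log(p/\delta)$.
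\end{theorem}

\begin{theorem}[Lower bound]\label{ThmLower}
Fix $k\ge2$, $\kappa\in(0,1/2]$ and $\gamma\le(\kappa/20)^k$. Let $p\to\infty$ with $n=o(p^{1-1/k})$. Then every estimator $\widehat\pi$ satisfies
\[
\inf_{\mathcal M_p(\kappa,\gamma)}\mathbb P(\widehat\pi\text{ is a causal ordering of }G)\le\tfrac12+o(1).
\]
This remains true if Assumption~\ref{ALink} is imposed with $s=0$ and all nodes are Gaussian. It also remains true with all nodes Poisson, in known affine units and with means that may grow with $p$.
\end{theorem}

The proofs are in Appendices~\ref{AppMain} and~\ref{AppLower}. Let $n^*(p,\kappa,\gamma)$ be the smallest sample size at which some estimator finds a causal ordering with probability at least $2/3$ throughout $\mathcal M_p(\kappa,\gamma)$. The two theorems combine as follows.

\begin{corollary}[Minimax sample size]\label{CorRate}
If $k\ge2$ and $8\kappa^{k+1}\le\gamma\le(\kappa/20)^k$, there are constants $c,C>0$ such that for all large $p$,
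\[
c\,p^{1-1/k}\le n^*(p,\kappa,\gamma)\le C\,p^{1-1/k}\log p.
\]
\end{corollary}

Thus if $\gamma=\kappa^a$ for a non-integer $a>2$, and $\kappa$ is a small enough constant, the minimax exponent is exactly $1-1/\lfloor a\rfloor$. For fixed $\kappa$ and $\gamma\to0$, the theorems give the exponent $1-\Theta(1/\log(1/\gamma))$, as in regression~\cite{KV}. The integer $k$ in Theorem~\ref{ThmMain} must therefore grow at least like $\log(1/\gamma)$. We do not determine its optimal growth for general links.

\section{Poisson and Binomial DAG Models}\label{SecEx}

We now check the assumptions for the two families simulated in~\cite{PR18}. Let each node be conditionally Poisson, or Binomial with at least two trials, with mean $h_j(\ip{\theta_j}{X})$. Here $h_j$ is nondecreasing and twice continuously differentiable, and $v_j\circ h_j>0$. Let $\Theta$ be the matrix with rows $\theta_j$. Suppose that for some $B\ge1$,
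\begin{equation}\label{EqGLM}
\|\Theta\|\le B,\qquad h_j\le B,\qquad |h_j'(t')|,\,|h_j''(t')|\le B\sqrt{v_j(h_j(t))}\quad\text{if }|t-t'|\le\|\Theta\|.
\end{equation}
This covers Binomial nodes with a bounded number of trials and the logistic link. It also covers Poisson nodes with the log link, bounded intercepts and nonpositive weights, after $h_j$ is flattened smoothly outside the attained range.

\begin{proposition}\label{PropTail}
Assume~\eqref{EqGLM}. There is $\tau_0(B)>0$ such that if $G$ has at most $B$ layers, or if $\|\Theta\|\le\tau_0(B)$, then Assumptions~\ref{AScale} and~\ref{ALink} hold with $s=0$ and $K=K(B)$.
\end{proposition}

The proof, in Appendix~\ref{AppTail}, establishes a dimension-free Poincar\'e inequality for these models. The gap follows from a condition on the weights.

\begin{proposition}\label{PropGap}
Let Assumptions~\ref{AScale} and~\ref{ALink} hold with $s=0$, and let $g_j'(t)\ge\ell(|t|)$ for a positive nonincreasing function $\ell$. Suppose that $\sum_{i\in L_{t+1}}\theta_{ji}^2\sigma_i^2\ge a>0$ for all $t\ge0$ and $j\in L_{t+2}$. Then Assumption~\ref{AGap} holds with $\gamma=\gamma(K,a,\ell)>0$.
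\end{proposition}

\begin{proof}
Let $W,W'$ be conditionally independent copies of $\ip{\theta_j}{Z}$ given $X_{S_t}$. The nodes of $L_{t+1}$ are conditionally independent, so $\E(W-W')^2\ge2a$. By Assumption~\ref{AScale}, there is $R=R(K,a)$ such that the event $\max(|W|,|W'|)>R$ contributes at most $a$ to this expectation. Hence $\OD(j,S_t)=\frac12\E(g_j(W)-g_j(W'))^2\ge a\ell(R)^2/2$.
\end{proof}

For example, take a fixed number of layers of equal width, and join every node to all nodes in earlier layers. Let $X_j$ be Binomial with four trials and log-odds $\ip{\theta_j}{Z}$, with weights $\pm p^{-1/2}$. For random signs, $\|\Theta\|=O(1)$ with high probability, and both propositions apply. Theorem~\ref{ThmMain} then recovers all layers from $o(p)$ samples, although the graph has order $p^2$ edges and every weight tends to zero. The same holds for the complete DAG, which has $p$ layers, when $\theta_{j,j-1}=\tau$ for a small constant $\tau$ and the other weights are $\pm\tau p^{-1/2}$.

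Under weak coupling, these nonlinear models also admit small exponents.

\begin{corollary}\label{CorGLM}
Assume~\eqref{EqGLM} and $\sigma_j^2\ge1/B$ for all $j$. There are $\tau_1,C_1>0$, depending only on $B$, with the following property. If $\|\Theta\|\le\tau\le\tau_1$ and Assumption~\ref{AGap} holds with $\gamma\ge C_1\tau^3$, then $O(\sqrt p\log(p/\delta))$ samples suffice to recover the layers with probability $1-\delta$. If $\gamma\ge C_1\tau^4$, then $O(p^{2/3}\log(p/\delta))$ samples suffice. The implied constants depend on $B,\tau,\gamma$.
\end{corollary}

\section{Appendix}

\subsection{Proof for Lemma~\ref{LemScore}}\label{AppScore}

We need a classical fact on weighted approximation (see~\cite{Lub}), and include a proof.

\begin{lemma}\label{LemPoly}
Let $a\in(0,1]$ and $\varepsilon\in(0,1/2)$. If $g$ is $1$-Lipschitz on $\R$, there is a polynomial $q$ of degree at most $\exp(C/(a\varepsilon))$ with $|g(t)-q(t)|\le\varepsilon e^{a|t|}$ for all $t$. The constant $C$ is absolute.
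\end{lemma}

\begin{proof}
By subtracting a constant and rescaling, assume $g(0)=0$ and $a=1$. Choose $R=O(\log(1/\varepsilon))$ so that $2|t|\le(\varepsilon/3)e^{|t|}$ for $|t|\ge R$. Extend $g|_{[-R,R]}$ by reflection to a $1$-Lipschitz function $g_1$ of period $4R$. Then $|g-g_1|\le(\varepsilon/3)e^{|t|}$. By Jackson's theorem, $g_1$ is uniformly within $\varepsilon/3$ of a trigonometric polynomial with $O(R/\varepsilon)$ terms $c_\omega e^{i\omega t}$, where $|\omega|=O(1/\varepsilon)$ and $|c_\omega|\le R+1$.

The function $z(\zeta)=(4/\pi)\arctan\zeta$ maps the unit disc onto the strip $|\operatorname{Re}z|<1$, with $z(0)=0$. Hence
\[
e^{tz(\zeta)}=\sum_{r\ge0}P_r(t)\zeta^r,
\]
where $P_r$ is a polynomial of degree at most $r$ and $|P_r(t)|\le e^{|t|}$ by Cauchy's estimate. At $\zeta=i\tanh(\pi\omega/4)$ the left side is $e^{i\omega t}$, and $1-|\zeta|\ge e^{-O(1/\varepsilon)}$. Truncation at degree $D$ has error at most $e^{|t|}|\zeta|^{D+1}/(1-|\zeta|)$. For a suitable $D=\exp(O(1/\varepsilon))$, these errors, weighted by $|c_\omega|$, sum to at most $(\varepsilon/3)e^{|t|}$. Taking real parts finishes the proof.
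\end{proof}

\begin{proof}[Proof for Lemma~\ref{LemScore}]
Each predictor in~\eqref{EqScore} is a fixed function of $X_S$. So part (a) follows from Proposition~\ref{PropFloor} for any dictionary.

For part (b), put $\varepsilon=\gamma/(256K^2)$ and $a=1/(4K^2)$. Assumption~\ref{AScale} gives $\|\Sigma\|\le2K^2$, and $\E e^{2a|\ip wZ|}\le2$ for $\|w\|\le2K$. Since $\E\mu_j=\E X_j$, the Lipschitz conditions give $|g_j(0,0)|\le C(K,s)$.

\emph{The dictionary.} Choose a finite grid in $\R^s$, with nearest-point map $x\mapsto[x]$, such that $K\|X_A-[X_A]\|_1$ has $L^2$ norm at most $\varepsilon/2$ whenever $|A|\le s$. By Assumption~\ref{AScale}, the grid can be chosen to depend only on $K,s,\gamma$.

For each grid point $x$, apply Lemma~\ref{LemPoly} to $g_j(\cdot,x)$ with accuracy $\varepsilon/8$. The polynomial has degree at most $D\le\exp(C(K)/\gamma)$. It is bounded by a constant on $[-1,1]$, so its coefficients are bounded by a constant. Rounding them to a suitable fixed finite set adds an error of at most $(\varepsilon/8)e^{a|t|}$.

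Let $\mathcal Q$ consist of all $q$ whose coefficients $c_r(x)$ lie in this finite set and depend only on $[x]$. Then some $q\in\mathcal Q$ satisfies
\begin{equation}\label{EqApprox}
\|g_j(\ip wZ,X_{A_j})-q(\ip wZ,X_{A_j})\|_{L^2}\le\frac\varepsilon2+\frac{\sqrt2\,\varepsilon}{4}\le\varepsilon\qquad\text{for all }\|w\|\le2K.
\end{equation}

\emph{The iteration.} Let $\pa(j)\subset S\subset\nd(j)$, and run~\eqref{EqIter} with this $q$ and $A=A_j$. We use the potential argument of~\cite{KKKS}. Set
\[
r_t=\mu_j-g_j(\ip{w_t}{Z_S},X_A),\qquad e_t=g_j(\ip{w_t}{Z_S},X_A)-q(\ip{w_t}{Z_S},X_A).
\]
By the Markov property, $w_{t+1}=w_t+\eta\E[(r_t+e_t)Z_S]$. Suppose that $\|w_t-\theta_j\|\le K$, as is true for $t=0$. Then $\|e_t\|_{L^2}\le\varepsilon$ by~\eqref{EqApprox}. Since $g_j$ is nondecreasing and $1$-Lipschitz in its first argument, $r_t\ip{\theta_j-w_t}{Z_S}\ge r_t^2$. Moreover,
\[
|\E e_t\ip{\theta_j-w_t}{Z_S}|\le\sqrt2K^2\varepsilon,\qquad \|\E[(r_t+e_t)Z_S]\|^2\le4K^2(\E r_t^2+\varepsilon^2).
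\]
Therefore
\begin{align*}
\|w_{t+1}-\theta_j\|^2&\le\|w_t-\theta_j\|^2-\eta\big(\E r_t^2-2\sqrt2K^2\varepsilon-\varepsilon^2\big)\\
&\le\|w_t-\theta_j\|^2-\eta\big(\E r_t^2-\gamma/64\big).
\end{align*}
As long as $\E r_t^2>\gamma/32$, the squared distance drops by at least $\eta\gamma/64$, so the hypothesis $\|w_t-\theta_j\|\le K$ persists. This cannot happen for all of $t=0,\dots,T$. At the first $t$ with $\E r_t^2\le\gamma/32$, Proposition~\ref{PropFloor} gives
\[
\Sc(j,S)\le\E(r_t+e_t)^2\le\gamma/16+2\varepsilon^2\le\gamma/8.\qedhere
\]
\end{proof}

\subsection{Proof for Proposition~\ref{PropTree}}\label{AppTree}

\begin{proof}
Each application of rule (a) uses $(d+2)m$ samples, which gives the sample count. Put $\rho=p/m\ge1$. We show by induction on the expression that a tree vector $y$ of order $a$ satisfies
\begin{equation}\label{EqInd}
\|y\|\le C,\qquad \E\ip{\widehat y-y}{u}^2\le C\frac{\rho^a}{p}\|u\|^2\quad\text{for all }u\in\R^S.
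\end{equation}
Summing over coordinate vectors shows that~\eqref{EqInd} implies $\E\|\widehat y\|^2\le C\rho^a$. The property holds for the zero vector and is preserved by rule (c).

For rule (a), fix a unit vector $u$ and consider the multilinear form
\[
M(z_1,\dots,z_d)=\E\Big[\varphi(X)\prod_{l=1}^d\ip{z_l}{Z_S}\;\ip u{Z_S}\Big].
\]
H\"older's inequality and Assumption~\ref{AScale} give $|M(z_1,\dots,z_d)|\le C\prod_l\|z_l\|$. Since $\ip yu=M(y_1,\dots,y_d)$, we get $\|y\|\le C$.

Condition on $\widehat y_1,\dots,\widehat y_d$. The variables $H_i\ip u{Z^{(i,d+1)}}$ are then i.i.d. Given $X^{(i,0)}$, the vectors $Z^{(i,l)}$ are independent with mean $X^{(i,0)}_S-\E X_S$. So these variables have mean $M(\widehat y_1,\dots,\widehat y_d)$. By H\"older's inequality, their second moment is at most $C\prod_l\|\widehat y_l\|^2$. As the $\widehat y_l$ are independent,
\[
\E\big(\ip{\widehat y}{u}-M(\widehat y_1,\dots,\widehat y_d)\big)^2\le\frac Cm\prod_l\E\|\widehat y_l\|^2\le C\,\frac{\rho^{1+\sum_la_l}}{p}.
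\]
Next,
\[
M(\widehat y_1,\dots,\widehat y_d)-M(y_1,\dots,y_d)=\sum_{l=1}^dM(y_1,\dots,y_{l-1},\widehat y_l-y_l,\widehat y_{l+1},\dots,\widehat y_d).
\]
The $l$th term equals $\ip{\widehat y_l-y_l}{u_l}$, where $u_l$ is independent of $\widehat y_l$ and $\|u_l\|\le C\prod_{l'>l}\|\widehat y_{l'}\|$. By~\eqref{EqInd} for $y_l$, its second moment is at most $C\rho^{a_l+\dots+a_d}/p$. This proves~\eqref{EqInd} for $y$.

The same computation without the factor involving $u$ bounds the mean squared error of a scalar from rule (a) by $C\rho^{1+\sum_la_l}/p$. For rule (b), the error is $\ip{\widehat y_1-y_1}{\widehat y_2}+\ip{y_1}{\widehat y_2-y_2}$, whose second moment is at most $C\rho^{a_1+a_2}/p$. Taking linear combinations gives $\E(\widehat F-F)^2\le C\rho^k/p$.
\end{proof}

\subsection{Proof for Theorems~\ref{ThmMain} and~\ref{ThmLinear}}\label{AppMain}

\begin{proof}[Proof for Theorem~\ref{ThmMain}]
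Use the dictionary of Lemma~\ref{LemScore}. By~\eqref{EqIter}, $w_t$ is a tree vector whose order satisfies $a_0=0$ and $a_{t+1}\le1+Da_t$. Hence $a_t\le D^t-1$. Each term of~\eqref{EqScore} is therefore a tree scalar of order at most
\[
k:=2D^{T+1}\le\exp(C(K)/\gamma^2).
\]
The size of its expression, its weights and its coefficients are bounded in terms of $K,s,\gamma$. This is true for every $q\in\mathcal Q$, whether or not $q$ is close to the true link.

Take $m=\lceil C_1p^{1-1/k}\rceil$ with $C_1$ a large constant. Proposition~\ref{PropTree} uses $p$ only as an upper bound on $|S|$. We may thus replace $p$ by its maximum with a constant, and assume $m\le p$. By Chebyshev's inequality, each tree estimator has error at most $\gamma/16$ with probability at least $3/4$. By Hoeffding's inequality, the median over $R$ groups has this accuracy except with probability $e^{-R/8}$.

Consider the pairs $(j,S_t)$ with $j\notin S_t$, and the pairs $(j,S_t\setminus\{i\})$ with $j\in L_{t+1}$ and $i\in S_t$. This is a deterministic list of at most $2p^2$ pairs, involving $O(p^{s+2})$ tree scalars. Take $R=\lceil C_2\log(p/\delta)\rceil$. With probability at least $1-\delta$, we have $|\widehat\Sc-\Sc|\le\gamma/16$ on the whole list.

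On this event, Lemma~\ref{LemScore} shows that every listed pair satisfies
\begin{equation}\label{EqSep}
\pa(j)\subset S\ \Longrightarrow\ \widehat\Sc(j,S)<\gamma/2,\qquad\quad \OD(j,S)\ge\gamma\ \Longrightarrow\ \widehat\Sc(j,S)>\gamma/2.
\end{equation}
By Assumption~\ref{AGap} and induction on $t$, Step 2) returns the true layers and requests only listed pairs. Applying~\eqref{EqSep} in Step 3) gives $E_\gamma\subset\widehat E\subset E$. The number of samples used is $O(mR)$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{ThmLinear}]
Let $S\subset\nd(j)$. By Proposition~\ref{PropFloor}, the quantity $\var(X_j)-\sigma_j^2-\ip b{\Sigma_{SS}^{-1}b}$ is the squared $L^2$ distance from $\mu_j$ to the affine functions of $X_S$. It is at least $\OD(j,S)$, and it is at most $\gamma/8$ if $\pa(j)\subset S$.

We have $\|b\|\le\kappa$ and $\|I-\Sigma_{SS}\|\le\kappa$. By the Neumann series, this quantity differs from $\Sc_k(j,S)$ by at most $\kappa^{k+1}/(1-\kappa)\le\gamma/4$. So estimates of $\Sc_k$ with accuracy $\gamma/16$ again give~\eqref{EqSep}.

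The vector $b$ has order $1$, and $(I-\Sigma_{SS})y=y-\E[\ip y{Z_S}Z_S]$ raises the order by one. Thus $\Sc_k(j,S)-\var(X_j)$ is a tree scalar of order at most $k$. In each group we estimate $\var(X_j)$ by the sample variance, with mean squared error $O(1/m)$. The preceding proof now applies.
\end{proof}

\subsection{Proof for Theorem~\ref{ThmLower}}\label{AppLower}

Like the regression lower bounds of~\cite{VG,KV}, the construction exploits the unknown covariance of the regressors. We isolate the needed statement as a lemma and prove it at the end of this subsection.

\begin{lemma}\label{LemTV}
Let $\Gamma_+,\Gamma_-$ be symmetric $k\times k$ matrices of norm at most $1/2$, indexed by $0,\dots,k-1$, with $(\Gamma_+^r)_{00}=(\Gamma_-^r)_{00}$ for $r<k$. Let $U\in\R^{(N+1)\times k}$ have first column $e_0$, and let its other columns be a uniformly random orthonormal frame in $e_0^\perp$. Let $P_\pm$ be the law, averaged over $U$, of $n$ independent samples from $\mathcal N(0,I+U\Gamma_\pm U^\top)$. If $n^k/N^{k-1}\to0$, then $\|P_+-P_-\|_{TV}\to0$.
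\end{lemma}

We repeatedly use one standard fact. For centered Gaussians whose covariance eigenvalues are bounded above and below, the Kullback--Leibler divergence is at most a constant times the squared Frobenius distance between the covariances.

\begin{proof}[Proof for Theorem~\ref{ThmLower}]
Put $\tau=\kappa/10\le1/20$. Assume $p=2N+2$. For odd $p$, place one more independent standard Gaussian coordinate in front of $W$ below.

\emph{Two regressions.} Let $P_0$ be the adjacency matrix of the path $0,1,\dots,k-1$, and let $P_1$ be its restriction to $1,\dots,k-1$. Set
\[
\Gamma_\pm=\tau\big(P_0\pm(e_0e_{k-1}^\top+e_{k-1}e_0^\top)\big).
\]
These are signed $k$-cycles, with a double edge when $k=2$, and $\|\Gamma_\pm\|\le2\tau$. A closed walk of length less than $k$ crosses the signed edge an even number of times. So Lemma~\ref{LemTV} applies.

Given $U$, write a sample as $(R,W)\in\R\times\R^N$. Then $\var(R)=1$ and $\var(R\mid W)=1-\rho_\pm$, where
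\[
\rho_\pm=\tau^2(e_1\pm e_{k-1})^\top(I+\tau P_1)^{-1}(e_1\pm e_{k-1})\le8\tau^2.
\]
By Cramer's rule and Hadamard's inequality, $|\rho_+-\rho_-|=4\tau^k/\det(I+\tau P_1)\ge4\tau^k$. Denote the two values by $\rho_1>\rho_2$, and set $\vartheta=\frac12\sqrt{\rho_1-\rho_2}$. Then $\tau^k\le\vartheta^2\le2\tau^2$.

\emph{Two orderings.} Take independent pairs $(R,W)$ and $(R',W')$ with independent frames. Under hypothesis $H$, the first has parameter $\rho_1$ and the second has $\rho_2$. Under $H'$ the parameters are exchanged. Let
\[
Y=R/2+\zeta,\qquad Y'=R'/2+\zeta',
\]
where $(\zeta,\zeta')$ is an independent centered Gaussian pair with variances $(3+\rho_1)/4$ and covariance $\vartheta$. By Lemma~\ref{LemTV}, the laws of $n$ samples of $(W,W',Y,Y')$ under $H$ and $H'$ are at total variation distance $o(1)$.

All variances below are computed given the frames. Under $H$,
\[
\cov\big((Y,Y')\mid W,W'\big)=\begin{pmatrix}1&\vartheta\\ \vartheta&1+\vartheta^2\end{pmatrix}.
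\]
Thus in the order $(W,W',Y,Y')$, the last two coordinates have unit variance given their predecessors, and $Y\to Y'$ has weight $\vartheta$. Under $H'$ the same holds in the order $(W,W',Y',Y)$. Under each hypothesis, number the coordinates in its own order, and let $\F_i$ be generated by the first $i$ of them. The full covariance $\Sigma^0$ satisfies $\|\Sigma^0-I\|\le2\tau+\rho_1/4+\vartheta\le4\tau$.

\emph{Unit noise variances.} For $i\le p-2$, let $u_i$ be the norm of the row of the frame belonging to coordinate $i$. Then $\E\sum_iu_i^4=O(1/N)$. Column $i$ of $\Sigma^0-I$ has norm at most $u_i$, and $|\Sigma^0_{ii}-1|\le u_i^2$. Hence the variance $d_i^2$ of coordinate $i$ given $\F_{i-1}$ is $1+O(u_i^2)$.

Divide coordinate $i$ by $d_i$ for each $i\le p-2$, and call the resulting vector $\widetilde X$. The Kullback--Leibler cost for $n$ samples is $O(n\sum_iu_i^4)$, whose expectation is $O(n/N)=o(1)$. So the two hypotheses remain at distance $o(1)$. This is still true after conditioning the frames on the event $\max_iu_i\le N^{-1/8}$, which has probability $1-o(1)$. For large $N$ we then have $\|\cov(\widetilde X)-I\|\le5\tau$, and $\var(\widetilde X_i\mid\F_{i-1})=1$ for all $i$.

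\emph{The gap.} Define
\[
X_1=\widetilde X_1,\qquad X_i=\widetilde X_i+\tau\widetilde X_{i-1}\quad(2\le i\le p-1),\qquad X_p=\widetilde X_p+\tau\widetilde X_{p-2}.
\]
This is the same map of the data under both hypotheses. It preserves each $\F_i$ and the unit conditional variances. So $X$ is a linear Gaussian DAG model with $v_j\equiv1$, and
\[
\|\cov(X)-I\|\le(1+\sqrt2\tau)^2(1+5\tau)-1<10\tau=\kappa.
\]
It follows that $\|\theta_j\|\le2\kappa\le1$, and that Assumptions~\ref{AScale} and~\ref{ALink} hold with $K=2$ and $s=0$. Also
\[
\var(\mu_i\mid\F_{i-2})=\cov(X_i,\widetilde X_{i-1}\mid\F_{i-2})^2=
\begin{cases}(\tau+O(u_{i-1}))^2,&2\le i\le p-1,\\ \vartheta^2,&i=p.\end{cases}
\]
For large $N$, all these values exceed $\tau^k/4\ge(\kappa/20)^k\ge\gamma$. Hence the layers are singletons and the model lies in $\mathcal M_p(\kappa,\gamma)$. Its causal ordering is unique, and it differs between $H$ and $H'$. The two average success probabilities therefore sum to at most $1+o(1)$.

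\emph{Poisson nodes.} Fix $n$, $p$ and one of these Gaussian models, with coefficient vectors $\theta_j$. Define $X^\lambda$ by letting $\lambda+\sqrt\lambda X_j^\lambda$ be conditionally Poisson with mean $(\lambda+\sqrt\lambda\ip{\theta_j}{X^\lambda})_+$. Then
\[
v_j(\mu)=1+\mu/\sqrt\lambda,\qquad \mu_j=\max\big(\ip{\theta_j}{X^\lambda},-\sqrt\lambda\big),
\]
so Assumption~\ref{ALink} holds. Add to $X^\lambda$ independent uniform noise on a lattice cell, which loses no information. By the local limit theorem and Scheff\'e's lemma, the result tends to $X$ in total variation as $\lambda\to\infty$.

For $\lambda\ge\max(1,t^2)$, the conditional expectation of $e^{tX_j^\lambda}$ given the parents is at most $\exp(|t\mu_j|+t^2(1+|\mu_j|))$. By induction on $j$, every exponential moment stays bounded as $\lambda\to\infty$. Thus $\mu_j-\ip{\theta_j}{X^\lambda}\to0$ in $L^2$. The mean, the covariance, the gaps and the tail expectations in Assumption~\ref{AScale} converge to their Gaussian values, which satisfy the required inequalities strictly. By bounded convergence over the frames, one value $\lambda=\lambda(n,p)$ puts all but $o(1)$ of each prior inside $\mathcal M_p(\kappa,\gamma)$ and keeps the two mixtures at distance $o(1)$.
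\end{proof}

\subsubsection{Proof for Lemma~\ref{LemTV}}

\begin{proof}
Adding samples can only increase the distance, so assume $n\to\infty$. Put $\omega=n/N$. Then $\omega\to0$ and $n\omega^{k-1}\to0$.

Both laws are invariant under orthogonal maps of $\R^n$ and under orthogonal maps of $\R^{N+1}$ that fix $e_0$. It therefore suffices to couple the two data matrices so that they lie in the same orbit with probability $1-o(1)$. We do this through $k$ steps of bidiagonalization, a reduction used for Wishart matrices in~\cite{DE}.

\emph{One step.} At stage $l$ we have a space of dimension $N+1-l$, a unit vector $v$, and a matrix $\mathbf X$ whose $n-l$ rows are conditionally i.i.d.\ $\mathcal N(0,I+\Delta)$. Initially $v=e_0$ and $\Delta=U\Gamma_\pm U^\top$. Put
\[
m_r=v^\top\Delta^rv,\qquad \Pi=I-vv^\top,\qquad c=\frac{\Pi\Delta v}{1+m_1},\qquad \Delta'=\Pi\Delta\Pi-(1+m_1)cc^\top,
\]
and regard $\Delta'$ as an operator on $v^\perp$. Let $a=\|\mathbf Xv\|$, so that $a^2\sim(1+m_1)\chi^2_{n-l}$.

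Rotate $\R^{n-l}$ so that $\mathbf Xv$ becomes $(a,0,\dots,0)^\top$. By Gaussian regression on $\mathbf Xv$, the first row of $\mathbf X\Pi$ becomes $h=ac+\xi$. Here $\xi$ and the other rows, which form a matrix $\mathbf X'$, are i.i.d.\ $\mathcal N(0,I+\Delta')$ and independent of $a$. Set $b=\|h\|$ and $v'=h/b$. The orbit of $(\mathbf X,v)$ is determined by $a$, $b$ and the orbit of $(\mathbf X',v')$, which is the next stage.

The matrix $(I+\Delta')^{-1}$ is the compression of $(I+\Delta)^{-1}$ to $v^\perp$. So $\|\Delta\|\le1/2$ and $\operatorname{rank}\Delta\le k$ at every stage. Expanding $\Pi$ shows that
\[
c^\top(\Delta')^rc=\phi_r(m_1,\dots,m_{r+2}),\qquad r\ge0,
\]
where $\phi_r$ is a fixed polynomial in its arguments and in $(1+m_1)^{-1}$. In particular, $\phi_r$ is Lipschitz on $[-1/2,1/2]^{r+2}$.

Let $F\subset v^\perp$ be a subspace of dimension $k+1$ containing $c$ and the range of $\Delta'$. Let $\xi_F$ be the projection of $\xi$ on $F$, so that $\|\xi_F\|=O_P(1)$. The component of $\xi$ orthogonal to $F$ is an independent standard Gaussian vector. Therefore
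\begin{equation}\label{EqB}
b^2=Q+\chi^2_{N-l-k-1},\qquad Q=\|ac+\xi_F\|^2=a^2\phi_0(m_1,m_2)+O_P(\sqrt n),
\end{equation}
with the $\chi^2$ variable independent of $(a,\xi_F)$. We have $a^2=O_P(n)$ and $b^2/N\to1$ in probability. Hence the moments at the next stage are
\begin{equation}\label{EqM}
m_r'=\frac{h^\top(\Delta')^rh}{b^2}=\frac{a^2}{b^2}\,\phi_r(m_1,\dots,m_{r+2})+O_P(\sqrt n/N),\qquad r\ge1.
\end{equation}

\emph{The coupling.} We claim that for $l\le k$ the first $l$ steps can be coupled so that their values of $a$ and $b$ agree with probability $1-o(1)$, and so that at stage $l$,
\begin{equation}\label{EqInv}
|m_r^+-m_r^-|=O_P\big(\omega^{(k-r)/2}+\sqrt n/N\big)\qquad\text{for each fixed }r\ge1.
\end{equation}
At $l=0$ the difference is zero for $r<k$, and it is at most $1\le\omega^{(k-r)/2}$ for $r\ge k$.

Assume the claim at stage $l$. The two conditional laws of $a$ are at total variation distance
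\[
O(\sqrt n\,|m_1^+-m_1^-|)=O_P\big(\sqrt{n\omega^{k-1}}+\omega\big)=o_P(1).
\]
Couple them maximally, and then draw the two vectors $\xi_F$ independently. By~\eqref{EqB} and~\eqref{EqInv},
\[
\frac{|Q^+-Q^-|}{\sqrt N}=O_P\Big(\frac{n\omega^{(k-2)/2}+\sqrt n}{\sqrt N}\Big)=O_P\big(\sqrt{n\omega^{k-1}}+\sqrt\omega\big)=o_P(1).
\]
The $\chi^2$ density in~\eqref{EqB} is unimodal with maximum $O(N^{-1/2})$. Shifting it by $x$ thus moves it by $O(|x|/\sqrt N)$ in total variation. So the values of $b$ can also be made equal with probability $1-o(1)$. Now~\eqref{EqM} gives
\[
|(m_r')^+-(m_r')^-|=O_P\big(\omega\cdot\omega^{(k-r-2)/2}+\sqrt n/N\big),
\]
which is~\eqref{EqInv} at stage $l+1$.

\emph{The remaining block.} Since $\|c\|\le2\|\Delta v\|$, each step satisfies
\[
\|\Delta'v'\|\le\frac{a\|c\|+\|\xi_F\|}{b}=O_P\big(\sqrt\omega\,\|\Delta v\|+N^{-1/2}\big).
\]
At stage $k$ we therefore have $n\|\Delta v\|^2=O_P(n\omega^k+\omega)=o_P(1)$. Because $\|\Delta-\Pi\Delta\Pi\|_F\le2\|\Delta v\|$, replacing $\Delta$ by $\Pi\Delta\Pi$ changes the conditional law of $\mathbf X$ by $o_P(1)$ in total variation.

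Now apply a uniformly random orthogonal map of $v^\perp$, which leaves the orbit unchanged. We compare the resulting mixture with a standard Gaussian matrix by the second moment method, as in~\cite{CM}. Write two independent rotations of $\Pi\Delta\Pi$ as $U_1\Lambda U_1^\top$ and $U_2\Lambda U_2^\top$, where $U_1,U_2$ are uniform $k$-frames in dimension $N-k$ and $\|\Lambda\|\le1/2$. With $M=U_1^\top U_2$, Gaussian integration shows that the likelihood ratio has second moment
\[
\E\det(I-\Lambda M\Lambda M^\top)^{-(n-k)/2}\le\E e^{n\|M\|_F^2/2}\le\E e^{nk^2M_{11}^2/2}\le\Big(1-\frac{nk^2}{N-k}\Big)^{-1/2}\to1.
\]
The first inequality holds because $\Lambda M\Lambda M^\top$ has spectral norm at most $1/4$ and nuclear norm at most $\|M\|_F^2/4$. The second is Jensen's inequality. The third holds because the even moments of $M_{11}$ are at most those of $\mathcal N(0,1/(N-k))$.

So in both chains, given the first $k$ steps, the law of the remaining orbit is within $o_P(1)$ of one fixed law. This completes the coupling.
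\end{proof}

\subsection{Proof for Proposition~\ref{PropTail} and Corollary~\ref{CorGLM}}\label{AppTail}

\begin{proof}[Proof for Proposition~\ref{PropTail}]
We have $v_j\circ h_j\le h_j\le B$, so $h_j'\le B^{3/2}$. Assumption~\ref{ALink} follows by rescaling $\theta_j$. In Assumption~\ref{AScale}, only the tail bound needs proof.

Number the nodes in a causal ordering, and let $\F_j=\sigma(X_1,\dots,X_j)$. For a bounded function $f$ on $\{0,1,\dots\}^p$, put $\nabla_jf(x)=f(x+e_j)-f(x)$. We first show that
\begin{equation}\label{EqPoincare}
\var f(X)\le C(B)\,\mathcal E,\qquad \mathcal E=\sum_j\E(\nabla_jf(X))^2.
\end{equation}

\emph{Likelihood ratios.} Regard $\mu_i=h_i(\ip{\theta_i}{x})$ as a function of $x$, and set $J_{ij}=\nabla_j\mu_i/\sqrt{v_i(\mu_i)}$. This is $\F_{i-1}$-measurable and vanishes unless $j\in\pa(i)$. By Taylor's theorem and~\eqref{EqGLM}, $J$ is the sum of two matrices. The first is $\Theta$ with its rows multiplied by numbers of size at most $B$. The second has entries of size at most $B\theta_{ij}^2/2$. The spectral norm is submultiplicative for entrywise products, so at every $x$,
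\[
\|J\|\le\nu:=B\|\Theta\|(1+\|\Theta\|),
\]
and the entrywise $r$th power of $J$ has norm at most $\nu^r$.

Let $\ell_{ij}$ be the likelihood ratio of $X_i$ under the mean $\mu_i(X+e_j)$ against the mean $\mu_i(X)$, and let $\Lambda_j=\prod_{i>j}\ell_{ij}$. Then $\E(\ell_{ij}\mid\F_{i-1})=1$. A direct calculation shows that $\E(\ell_{ij}\ell_{ij'}\mid\F_{i-1})$ equals $\exp(J_{ij}J_{ij'})$ for a Poisson node, and $(1+J_{ij}J_{ij'}/N_i)^{N_i}$ for a Binomial node with $N_i$ trials. In both cases,
\begin{equation}\label{EqLR}
\cov(\ell_{ij},\ell_{ij'}\mid\F_{i-1})=\sum_{r\ge1}\pi_{ir}(J_{ij}J_{ij'})^r,\qquad0\le\pi_{ir}\le1/r!.
\end{equation}
The partial products of $\ell_{ij}^2\exp(-J_{ij}^2)$ over $i>j$ therefore form a supermartingale. Since $\sum_iJ_{ij}^2\le\nu^2$, we get $\E(\Lambda_j^2\mid\F_j)\le e^{\nu^2}$.

\emph{Martingale increments.} Let $f_j=\E(f\mid\F_j)$, defined at all integer arguments by the conditional laws of the later nodes. Put $a_j^2=\E(f_j-f_{j-1})^2$, so that $\var f=\sum_ja_j^2$.

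A Binomial or Poisson variable $Y$ satisfies $\var g(Y)\le\E Y\cdot\E(g(Y+1)-g(Y))^2$ for bounded $g$. This follows from the Efron--Stein inequality in the Binomial case, and by a limit in the Poisson case. Hence $a_j^2\le B\,\E(\nabla_jf_j)^2$. A change of measure gives
\[
\nabla_jf_j=\E(\Lambda_j\nabla_jf\mid\F_j)+c_j,\qquad c_j=\E((\Lambda_j-1)f\mid\F_j).
\]
By Cauchy--Schwarz, the first term has second moment at most $e^{\nu^2}\E(\nabla_jf)^2$.

To bound the second, fix a set of nodes $I$, and let $I^+$ be the set of their children. The variable $M=\sum_{j\in I}c_j(\Lambda_j-1)$ has mean zero. Its martingale increment at time $i$ is
\[
\sum_{j\in I,\ j<i}c_j\,\E(\Lambda_j\mid\F_{i-1})\,(\ell_{ij}-1),
\]
which vanishes unless $i\in I^+$. By~\eqref{EqLR} and the conditional Jensen inequality,
\[
\E M^2\le\sum_{r\ge1}\frac1{r!}\,\E\sum_i\Big(\sum_{j\in I}J_{ij}^rc_j\Lambda_j\Big)^2\le(e^{\nu^2}-1)\,e^{\nu^2}\sum_{j\in I}\E c_j^2.
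\]
On the other hand, $\sum_{j\in I}\E c_j^2=\E(fM)\le\|a_{I^+}\|(\E M^2)^{1/2}$ by orthogonality of martingale increments. Combining these bounds gives
\[
\|a_I\|\le\sqrt B\,e^{\nu^2/2}\Big(\mathcal E^{1/2}+(e^{\nu^2}-1)^{1/2}\|a_{I^+}\|\Big).
\]
If $\|\Theta\|$ is small enough, take $I=V$ and absorb the last term into the left side. If there are at most $B$ layers, take $I=L_t$ and use backward induction on $t$, since $L_t^+$ lies in later layers. Either way we obtain~\eqref{EqPoincare}.

\emph{Tails.} We use the argument of Aida and Stroock~\cite{AS}. For a unit vector $u$, let $F$ be $\ip uX$ clipped to $[-R,R]$, and put $\psi(t)=\E e^{t(F-\E F)}$. Since $|\nabla_jF|\le|u_j|$, applying~\eqref{EqPoincare} to $e^{t(F-\E F)/2}$ gives
\[
(1-Ct^2)\,\psi(t)\le\psi(t/2)^2\qquad\text{for }|t|\le1.
\]
If also $Ct^2\le1/2$, iteration yields $\psi(t)\le\prod_{i\ge0}(1-Ct^24^{-i})^{-2^i}$, which is bounded by an absolute constant. Let $R\to\infty$ and use Fatou's lemma. By Jensen's inequality, $\E\exp(|\ip uZ|/K)\le2$ for a large enough $K(B)$.
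\end{proof}

\begin{proof}[Proof for Corollary~\ref{CorGLM}]
Take $\tau_1\le\tau_0$, and write $Z=(X-\mu)+(\mu-\E\mu)$. The first term has covariance $\operatorname{diag}(\sigma_j^2)$. Applying~\eqref{EqPoincare} to $\ip u\mu$ and using $\|J\|\le\nu$ gives $\|\cov(\mu)\|=O(\tau^2)$. Hence $\|\Sigma-\operatorname{diag}(\sigma_j^2)\|=O(\tau)$. By Taylor's theorem, $\mu_j$ differs from an affine function of its parents by $O(\ip{\theta_j}{Z}^2)$, which has squared $L^2$ norm $O(\tau^4)$.

By Proposition~\ref{PropFloor} and medians of means, a separate batch of $O(\log(p/\delta))$ samples gives $|\widehat\sigma_j/\sigma_j-1|\le\tau$ for all $j$ with probability at least $1-\delta/2$. Condition on this batch. The variables $X_j/\widehat\sigma_j$ then form a QVF DAG model with known coefficients that satisfies Assumption~\ref{AScale} with $K=K(B)$. Its covariance is within $O(\tau)$ of $I$, its gap is at least $\gamma/(4B)$, and its means are within squared distance $O(\tau^4)$ of affine functions. For $\tau_1$ small and $C_1$ large, Theorem~\ref{ThmLinear} applies with $k=2$ in the first case and $k=3$ in the second.
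\end{proof}

\end{document}
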